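# On the Clustering Rate of the Spectrum of Gummel's Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the spectrum of the Jacobian of Gummel's map for the drift-diffusion model clusters at 0. The domain is Lipschitz, of dimension $d\le3$, the boundary conditions may be mixed, and the steady state is assumed to lie in $W^{1,\gamma}$ with $\gamma>\max(d,2)$. We prove that the number of singular values above $\epsilon$ is $(C+o(1))\epsilon^{-d/3}$, where $C$ is an explicit integral of the difference between the electron and hole currents. Comparison with the inverse Laplacian had suggested the exponent $d/2$. The Jacobian is neither normal nor elliptic, so its eigenvalues require a separate argument. We show that they obey the same law, and concentrate along the imaginary axis, for all Debye lengths outside a set of logarithmic capacity zero. Here the steady state is held fixed and the doping varies with the Debye length. There are no exceptions if the potential is Lipschitz and the two current fields are linearly dependent, as they always are in one dimension. For every Debye length at which Newton's equations are nonsingular, $k$ steps of GMRES reduce their residual by the factor $((eC+o(1))/k)^{3k/d}$ or better.

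**Key words:** Gummel's method, Clustering, Weyl law, Nonselfadjoint operators, GMRES.

**AMS(MOS) Classification:** 35P20, 47B06, 65F10, 65N.

## 1 Introduction.

This paper concerns the nonlinear block Gauß-Seidel iteration for the steady state semiconductor equations

$$\nabla\cdot(n\nabla v)=0,\qquad n=e^{u-v},\tag{1.1}$$

$$\nabla\cdot(p\nabla w)=0,\qquad p=e^{w-u},\tag{1.2}$$

$$-\Delta u+t\,(n-p-k_1)=0,\tag{1.3}$$

on a domain $\Omega\subset\mathbb R^d$, $d\le3$. Here $k_1$ is the doping and $t^{-1/2}$ is the scaled Debye length. Gummel's map $T$ [10] takes a potential $u$, solves (1.1) and (1.2) for $v$ and $w$, and returns the solution of (1.3).

Kerkhoven and Saad [13] found that a nonlinear version of GMRES accelerates this iteration much better than Chebyshev's method. They attributed this to the clustering at 0 of the eigenvalues of the Jacobian $T_u$. Let $N(\epsilon)$ be the number of eigenvalues of modulus greater than $\epsilon$, counted with algebraic multiplicity. Their superlinear convergence theorem assumes that $N(\epsilon)=O(\epsilon^{-r})$. They suggested $r=d/2$ by analogy with the inverse Laplacian, while noting that they knew no theorem covering $T_u$. The spectral analysis of [12], summarized in [13, Appendix A], places the eigenvalues of the two continuity steps on a circle. It also bounds the spectral radius of $T_u$ for constant doping in one dimension.

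We ask what the clustering rate actually is, and which property of the device determines it. The answer involves the two currents only. Put

$$j_n=n\nabla v,\qquad j_p=p\nabla w,\qquad b=j_n-j_p,$$

$$\Phi=c_d\int_\Omega|b|^{d/3}dx,\qquad c_d=\frac1{d(2\pi)^d}\int_{S^{d-1}}|\xi_1|^{d/3}\,dS(\xi).\tag{1.4}$$

Thus $c_1=1/\pi$, $c_2=\Gamma(5/6)/(4\pi^{3/2}\Gamma(4/3))$ and $c_3=1/(12\pi^2)$. We say that the *clustering law* holds if the eigenvalues $\lambda_j$ of $T_u$ satisfy, as $\epsilon\to0$,

$$N(\epsilon)=(\Phi+o(1))\,(t/\epsilon)^{d/3},\tag{1.5}$$

$$\sum_{|\lambda_j|>\epsilon}\Big(\frac{\operatorname{Re}\lambda_j}{|\lambda_j|}\Big)^2=O(\epsilon^{-d/4-\eta})\quad\text{for every }\eta>0.\tag{1.6}$$

If $b\not\equiv0$, this means that the exponent is exactly $d/3$, and that all but a vanishing fraction of the eigenvalues lie in arbitrarily thin sectors around the imaginary axis.

Our assumptions are stated in §2. They allow Lipschitz domains and mixed boundary conditions, and require $u,v,w\in W^{1,\gamma}$ for some $\gamma>\max(d,2)$. In §3 we prove that the singular values of $T_u$ always obey (1.5). Consequently $N(\epsilon)=O(\epsilon^{-d/3})$.

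In §4 we treat the eigenvalues. A solution of (1.1–1.3) for $(t_0,k_1)$ is also a solution for any other $t>0$, provided the doping is replaced by

$$n-p+(t_0/t)(k_1-n+p).\tag{1.7}$$

We prove that along each such family the clustering law holds for all $t$ outside a set of logarithmic capacity zero. Such a set has Lebesgue measure zero and Hausdorff dimension zero. The law holds for every $t$ if $u$ is Lipschitz and the fields $j_n,j_p$ are linearly dependent. We do not know whether the exceptional set is always empty. The consequence for GMRES, given in §5, involves no exceptional set.

The singular values can be handled by the methods of Birman and Solomyak [1, 2, 3], once the leading part of $T_u$ is identified. The main difficulty is to bound the number of eigenvalues from below. The Jacobian has the same eigenvalues as a skew-adjoint operator plus a term of lower order, but this alone implies nothing. For instance, the cube of the Volterra operator $f\mapsto\int_0^xf$ on $L^2(0,1)$ has singular values of order $j^{-3}$ and is skew-adjoint up to rank three, yet it has no eigenvalues. Anomalous asymptotics also occur for nonselfadjoint elliptic systems [7].

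The classical theorems of Keldysh and of Markus and Matsaev [11, 8, 14] apply when the perturbation is compact *relative to* the leading operator. In our problem the leading symbol, $it\,b\cdot\xi/|\xi|^4$, vanishes on a hyperplane when $d\ge2$. Lower order terms therefore need not be relatively compact. Weyl laws are known for nonselfadjoint elliptic operators with random perturbations [5], but these use infinitely many random parameters. Here we vary a single parameter, which is already present in the model.

Our proof uses three earlier ideas. From Keldysh we take the comparison of two determinants along a ray, followed by a Tauberian theorem. From Christiansen's work on resonances [6] we take the idea of proving a lower bound outside a polar set of parameters. The estimate in $t$ comes from the contractivity of Livšic's characteristic function; see [8] for the related theory of dissipative operators.

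Standard results on compact operators are collected in Appendix A, and are cited as (A1)–(A6).

## 2 The Jacobian of Gummel's Map.

The following assumptions hold throughout.

- $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain. The contacts form a closed subset of $\partial\Omega$ of positive surface measure (a nonempty subset if $d=1$). Dirichlet conditions hold there, and homogeneous Neumann conditions hold elsewhere.
- $(u,v,w)$ is a weak solution of (1.1–1.3), with $u,v,w\in W^{1,\gamma}(\Omega)$ for some $\gamma>\max(d,2)$.

For bounded solutions with bounded doping and Lipschitz boundary data, this regularity is automatic when $d=1$. It is also automatic when $d=2$ and the contacts are regular in the sense of Gröger [9]. For $d=3$ it is a restriction. It holds, for example, for the Dirichlet problem on a smooth domain with smooth data.

Let $H$ be the closure in $H^1(\Omega;\mathbb C)$ of the smooth functions which vanish near the contacts. Its inner product is $\langle\phi,\psi\rangle=\int\nabla\phi\cdot\nabla\bar\psi$, and its norm is $\|\cdot\|$. Multiplication by a function in $W^{1,\gamma}$ is bounded on $H$. The densities $n$, $p$ and $q=n+p$ belong to $W^{1,\gamma}$ and are bounded away from zero.

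For a real vector field $\beta\in L^\gamma$, define the operator $B[\beta]$ on $H$ by

$$\langle B[\beta]\mu,\phi\rangle=\int(\beta\cdot\nabla\mu)\,\bar\phi .$$

The continuity equations state that

$$\int j_n\cdot\nabla\phi=\int j_p\cdot\nabla\phi=0\qquad(\phi\in H).\tag{2.1}$$

Hence $B[j_n]$, $B[j_p]$ and $B[b]$ are skew-adjoint.

By the Jacobian we mean the operator on $H$ obtained by linearizing the three steps of $T$. A change $\mu$ in the potential produces changes $\nu=V_u\mu$ in $v$ and $\omega=W_u\mu$ in $w$. They satisfy

$$\int\big(n\nabla\nu+(\mu-\nu)j_n\big)\cdot\nabla\bar\phi=0,\qquad
\int\big(p\nabla\omega-(\mu-\omega)j_p\big)\cdot\nabla\bar\phi=0\tag{2.2}$$

for all $\phi\in H$. Let $A_n$ and $A_p$ be the operators of the forms $\int n\nabla\nu\cdot\nabla\bar\phi$ and $\int p\nabla\omega\cdot\nabla\bar\phi$. The Lax–Milgram lemma gives

$$V_u=(A_n+B[j_n])^{-1}B[j_n],\qquad W_u=-(A_p-B[j_p])^{-1}B[j_p].\tag{2.3}$$

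The change $\tilde\mu$ in the new potential solves $(-\Delta+tq)\tilde\mu=t(n\nu+p\omega)$. Define

$$\langle G\phi,\psi\rangle=\int q\phi\bar\psi,\qquad \Lambda=G^{-1},\qquad M=q^{-1}(nV_u+pW_u).$$

The operator $\Lambda$ is positive and selfadjoint, and the Jacobian is

$$T_u=t(\Lambda+t)^{-1}M.\tag{2.4}$$

Along the family (1.7), neither $\Lambda$ nor $M$ depends on $t$.

We write $M=S+R$, with $S$ skew-adjoint and $R$ selfadjoint. We denote by $\Sigma_\alpha$ the class of operators whose singular values satisfy $s_j=O(j^{-\alpha/d})$.

**Lemma 2.1** *We have $G\in\Sigma_2$, $M\in\Sigma_1$, $M-B[b/q]\in\Sigma_2$ and $R\in\Sigma_2$.*

*Proof.* By (A2), multiplication by a scalar or vector function $f\in L^\gamma$ is an operator $m_f:H\to L^2$ of class $\Sigma_1$. Hence $G=m_{\sqrt q}^*m_{\sqrt q}\in\Sigma_2$ and $B[\beta]=m_\beta^*\nabla\in\Sigma_1$. By (2.3), the operators $V_u$, $W_u$ and $M$ belong to $\Sigma_1$.

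Let $\nu=V_u\mu$. The product rule gives

$$\langle n\nu/q,\phi\rangle=\int n\nabla\nu\cdot\nabla(\bar\phi/q)+\int\nu\,\nabla(n/q)\cdot\nabla\bar\phi-\int n\,\nabla(1/q)\cdot\nabla\nu\;\bar\phi .$$

By (2.1) and (2.2), the first integral equals $\langle B[j_n/q](\mu-\nu),\phi\rangle$. After this substitution, every term containing $\nu$ is the form of an operator of class $\Sigma_1$ applied to $V_u\mu$. Therefore $(n/q)V_u-B[j_n/q]\in\Sigma_2$. In the same way, $(p/q)W_u+B[j_p/q]\in\Sigma_2$. Adding the two proves the third assertion.

Finally, for smooth $\mu,\phi\in H$, equation (2.1) with the test function $\mu\bar\phi/q$ gives

$$\big\langle(B[b/q]+B[b/q]^*)\mu,\phi\big\rangle=\int q^{-1}b\cdot\nabla(\mu\bar\phi)=-\int b\cdot\nabla(1/q)\,\mu\bar\phi .$$

This is the form of $-m_b^*m_{\nabla(1/q)}\in\Sigma_2$. Hence $R\in\Sigma_2$. □

The lemma accounts for the exponent $d/3$. The Poisson step contributes two orders of decay. The continuity steps contribute a third, because the currents are divergence free.

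## 3 Singular Values.

Fix $t>0$ and put

$$\Gamma=(\Lambda+t)^{-1/2},\qquad X=\Gamma M\Gamma,\qquad Y=\Gamma S\Gamma,\qquad Z=\Gamma R\Gamma .$$

Then $X=Y+Z$, where $Y\in\Sigma_3$ is skew-adjoint and $Z\in\Sigma_4$. Since $d\le3$, the operators $X$ and $Y$ are Hilbert–Schmidt and $Z$ is of trace class. By (2.4), $T_u$ and $tX$ have the same nonzero eigenvalues, with the same algebraic multiplicities.

**Theorem 3.1** *For every $t>0$, both $A=T_u/t$ and $A=Y$ satisfy*

$$\lim_{\epsilon\to0}\epsilon^{d/3}\,\#\{j:s_j(A)>\epsilon\}=\Phi .$$

*Proof.* Put $\beta=b/q$. We have $\Gamma-G^{1/2}\in\Sigma_3$ and $\Gamma^2-G\in\Sigma_4$. By Lemma 2.1, $Y$ equals $G^{1/2}B[\beta]G^{1/2}$ and $T_u/t$ equals $GB[\beta]$, in each case modulo $\Sigma_4$. By (A1), it suffices to treat these two operators.

Let $\mathcal G$ be the inverse of $-\Delta$ under the homogeneous mixed boundary conditions. Let $\nabla^*$ be the adjoint of the isometry $\nabla:H\to L^2(\Omega;\mathbb C^d)$. By the polar decomposition, $m_{\sqrt q}$ is an isometry times $G^{1/2}$. Our two operators therefore have the same singular values as the following operators on $L^2$:

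$$\sqrt q\,\mathcal G\,(\beta\cdot\nabla)\,\mathcal G\sqrt q,\qquad\qquad
\nabla\mathcal G\,q\,\mathcal G\,(\beta\cdot\nabla)\nabla^*.\tag{3.1}$$

Regard $q$ and $\beta$ as independent. By (A2), both operators depend continuously in $\Sigma_3$ on the positive function $q\in C(\bar\Omega)$ and on $\beta\in L^\gamma$. The integral $\int|q\beta|^{d/3}$ is continuous as well. By (A1) we may thus assume that $q$ is smooth and $\beta\in C_c^\infty(\Omega)$.

Suppose that $\chi,\chi'\in C_c^\infty(\Omega)$ and that $\chi=1$ near the support of $\chi'$. By interior regularity of harmonic functions, $\chi'\mathcal G(1-\chi)$ and $\chi'\nabla^*(1-\chi)$ map $L^2$ boundedly into $H_0^m$ for every $m$. These operators, their derivatives, and their $L^2$ adjoints belong to every $\Sigma_\alpha$. Working outward from $\beta$, we may therefore insert nested cutoffs between the factors in (3.1) and at both ends. The error lies in $\Sigma_4$.

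The kernel of $\mathcal G$ differs from the fundamental solution by a function which is smooth in $\Omega\times\Omega$. The operators with cutoffs are consequently classical pseudodifferential operators of order $-3$, with compactly supported kernels. Their principal symbols are

$$\frac{iq\beta\cdot\xi}{|\xi|^4}\qquad\text{and}\qquad\frac{iq\beta\cdot\xi}{|\xi|^4}\,\frac{\xi\xi^T}{|\xi|^2}.$$

By (A3), the limit in both cases is

$$(2\pi)^{-d}\operatorname{vol}\{(x,\xi):|q\beta\cdot\xi|>|\xi|^4\}=c_d\int|q\beta|^{d/3}.\qquad\square$$

**Corollary 3.1** *For every $t>0$ we have $N(\epsilon)\le(e\Phi+o(1))(t/\epsilon)^{d/3}$. If $b\equiv0$, then $N(\epsilon)=O(\epsilon^{-d/4})$, and so the clustering law holds.*

*Proof.* Theorem 3.1 says that $j^{3/d}s_j(T_u)\to t\Phi^{3/d}$. By Stirling's formula,

$$k^{3/d}\Big(\prod_{j\le k}s_j(T_u)\Big)^{1/k}\longrightarrow t(e\Phi)^{3/d}.\tag{3.2}$$

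Order the eigenvalues by decreasing modulus. By (A4), $|\lambda_k|$ is at most the geometric mean in (3.2), which gives the first assertion. If $b\equiv0$, then $T_u\in\Sigma_4$ by Lemma 2.1, and the same argument gives $|\lambda_k|=O(k^{-4/d})$. □

## 4 Eigenvalues.

We first reduce the clustering law to a lower bound for one determinant. For real $z$ the operator $I-zY$ has an inverse of norm at most 1. We can therefore define

$$E(z,t)=\det\big[(I-zY)^{-1}(I-zX)\big]=\det\big[I-z(I-zY)^{-1}Z\big].$$

Write $\ell(A)=\sum_j\log(1+s_j(A))$. Since $d<4$,

$$\ell(zA)=O(|z|^{d/4})\qquad\text{for }A\in\Sigma_4.\tag{4.1}$$

Thus $\log|E|\le C|z|^{d/4}$, by (A4). We need nearly the reverse inequality, but only at the points $\pm z_m$, where $z_m=e^{\sqrt m}$.

**Lemma 4.1** *Let $t>0$. Suppose that for every $\eta>0$,*

$$\log|E(\pm z_m,t)|\ge-z_m^{d/4+\eta}\quad\text{for both signs and all large }m.\tag{4.2}$$

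*Then the clustering law holds at $t$.*

*Proof.* By Corollary 3.1 we may assume that $\Phi>0$. Put $P(A,z)=\sum_j\log(1+z^2s_j(A)^2)$. Suppose that $A_0$ is skew-adjoint and Hilbert–Schmidt, and that $A-A_0$ is of trace class. Then

$$\det(I-z^2A^2)=e^{P(A_0,z)}\prod_\pm\det\big[(I\pm zA_0)^{-1}(I\pm zA)\big].\tag{4.3}$$

To see this, write

$$I-z^2A^2=(I-zA_0)\,\big[(I-zA_0)^{-1}(I-zA)\big]\,\big[(I+zA)(I+zA_0)^{-1}\big]\,(I+zA_0).$$

Move the last factor to the front by a similarity, and use $\det(I-z^2A_0^2)=e^{P(A_0,z)}$.

Apply (4.3) first to

$$A=\begin{pmatrix}0&X\\-X^*&0\end{pmatrix},\qquad A_0=\begin{pmatrix}0&Y\\-Y^*&0\end{pmatrix}.$$

The left side is $e^{2P(X,z)}$, and $P(A_0,z)=2P(Y,z)$. By (4.1), we obtain $P(X,z)\le P(Y,z)+Cz^{d/4}$.

Next apply (4.3) to $A=X$ and $A_0=Y$. Let $\alpha_j=\lambda_j/t$ be the eigenvalues of $X$. For $z=z_m$ with $m$ large, (4.2) and (A4) give

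$$\begin{aligned}P(Y,z)-2z^{d/4+\eta}&\le\sum_j\log|1-z^2\alpha_j^2|\le\sum_j\log(1+z^2|\alpha_j|^2)\\&\le P(X,z)\le P(Y,z)+Cz^{d/4}.\end{aligned}\tag{4.4}$$

By Theorem 3.1 and (A5), $P(Y,z)\sim\pi\Phi z^{d/3}/\sin(\pi d/6)$. Taking $\eta<d/12$, we see that the second sum in (4.4) has the same asymptotics along $z_m$. This sum increases with $z$, and $z_{m+1}/z_m\to1$. Its asymptotics therefore hold for all $z\to\infty$. The converse part of (A5) now yields (1.5).

To prove (1.6), use the identity $|1-\zeta^2|^2=(1+|\zeta|^2)^2-4(\operatorname{Re}\zeta)^2$. It implies

$$\log(1+z^2|\alpha_j|^2)-\log|1-z^2\alpha_j^2|\ \ge\ \frac{2z^2(\operatorname{Re}\alpha_j)^2}{(1+z^2|\alpha_j|^2)^2}.$$

By (4.4), the sum of the left sides is $O(z^{d/4+\eta})$ at $z=z_m$. For every large integer $i$, some $z_m$ lies in $[2^i,2^{i+1}]$. Hence the sum of $(\operatorname{Re}\alpha_j/|\alpha_j|)^2$ over $2^{-i}\le|\alpha_j|\le2^{1-i}$ is $O(2^{i(d/4+\eta)})$. Summing over $i$ gives (1.6). □

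### 4.1 Arbitrary currents

The idea is to fix $z$ and to treat $t$ as the spectral parameter of $\Lambda-zM$. After a shift, this operator can be made accretive by adding a positive operator of moderate trace. The next lemma bounds, on average, the resulting change in the determinant.

We call a probability measure $\kappa$ *admissible* if it has compact support in $(0,\infty)$ and

$$\sup_{a\in\mathbb C}\int\log^+\frac1{|t-a|}\,d\kappa(t)<\infty .$$

**Lemma 4.2** *Let $L$ be the sum of $\Lambda$ and a bounded operator. Let $F\ge0$ have finite rank, and suppose that $\operatorname{Re}\langle L\phi,\phi\rangle\ge\frac12\langle F\phi,\phi\rangle$ on the domain of $L$. For $\operatorname{Re}s>0$ put*

$$\Theta(s)=\det\big[I-(L+s)^{-1}F\big].$$

*Then $|\Theta|\le1$. Moreover, for every admissible $\kappa$ and every $\tau\ge2$,*

$$\int-\log|\Theta(\tau+t)|\,d\kappa(t)\le C_\kappa\,\frac{\log\tau}{\tau}\,\operatorname{tr}F,$$

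*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* The operator $L$ is maximal accretive, so $\Theta$ is analytic in the right half plane. It is also the determinant of $I-F^{1/2}(L+s)^{-1}F^{1/2}$. This operator is a contraction. Indeed, for $\phi=(L+s)^{-1}F^{1/2}f$,

$$\|f-F^{1/2}\phi\|^2=\|f\|^2-2\operatorname{Re}\langle(L+s)\phi,\phi\rangle+\langle F\phi,\phi\rangle\le\|f\|^2 .$$

Thus $|\Theta|\le1$. As $s\to+\infty$ we have $s(L+s)^{-1}\to I$ strongly, and so

$$-s\log|\Theta(s)|\to\operatorname{tr}F.\tag{4.5}$$

For real $s>0$, the canonical factorization of bounded analytic functions in a half plane gives

$$-\log|\Theta(s)|=cs+\int_{\mathbb R}\frac{s\,d\sigma(y)}{s^2+y^2}+\sum_a\frac12\log\Big(1+\frac{4s\operatorname{Re}a}{|s-a|^2}\Big).\tag{4.6}$$

Here $c\ge0$, $\sigma$ is a positive measure, and $a$ runs over the zeros of $\Theta$ with multiplicity. Multiply by $s$ and let $s\to\infty$. By (4.5) and Fatou's lemma,

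$$c=0,\qquad \sigma(\mathbb R)+2\sum_a\operatorname{Re}a\le\operatorname{tr}F .$$

Now take $s=\tau+t$. The integral in (4.6) is at most $\operatorname{tr}F/\tau$. A zero with $\operatorname{Re}a\le\tau/2$ satisfies $|s-a|\ge s/2$, and so contributes at most $8\operatorname{Re}a/\tau$. These zeros together contribute at most $4\operatorname{tr}F/\tau$.

There are at most $\operatorname{tr}F/\tau$ other zeros. Each contributes

$$\log\frac{|s+\bar a|}{|s-a|}\le\log\Big(1+\frac{2s}{|s-a|}\Big).$$

The integral of this expression with respect to $\kappa$ is at most $C_\kappa\log\tau$. □

**Theorem 4.1** *Let $d=2$ or $3$, and let $(u,v,w)$ satisfy the assumptions of §2. Along the family (1.7), the clustering law (1.5–1.6) holds for all $t>0$ outside a set of logarithmic capacity zero.*

*Proof.* Let $z$ be real with $|z|\ge4$. Put

$$\tau=|z|^{1/2},\qquad F=2(2\tau-\Lambda)_++2(zR-\tau)_+,\qquad L=\Lambda-\tau-zM+F,$$

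where $(\cdot)_+$ denotes the positive part of a selfadjoint operator. In the sense of forms,

$$\operatorname{Re}L-\tfrac12F=\max(\Lambda,2\tau)-\tau-\min(zR,\tau)\ge\max(\Lambda,2\tau)-2\tau\ge0.\tag{4.7}$$

Since $G,R\in\Sigma_2$, each of the two terms in $F$ has rank $O(\tau^{d/2})$. Therefore

$$\operatorname{tr}F\le C\tau^{1+d/2}+C\tau^2\sum_{j\le C\tau^{d/2}}j^{-2/d}\le C\tau^{1+d/2}\log\tau .$$

The last step uses $d\ge2$. Let $\Theta_z$ be the function of Lemma 4.2 for this $L$ and $F$. Then

$$\int-\log|\Theta_z(\tau+t)|\,d\kappa(t)\le C_\kappa|z|^{d/4}\log^2|z|.\tag{4.8}$$

Next we compare $\Theta_z(\tau+t)$ with $E(z,t)$. Let

$$D=I-zX+\Gamma F\Gamma .$$

As a form, $D=\Gamma(L+\tau+t)\Gamma$. By (4.7), $\operatorname{Re}(L+\tau+t)\ge\frac12\Lambda+t$. Hence $\operatorname{Re}D\ge\frac12$ and $\|D^{-1}\|\le2$. Since $(L+\tau+t)^{-1}=\Gamma D^{-1}\Gamma$,

$$\Theta_z(\tau+t)=\det\big[D^{-1}(I-zX)\big]=\det\big[D^{-1}(I-zY)\big]\,E(z,t).$$

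We have $D^{-1}(I-zY)=I+D^{-1}\Gamma(zR-F)\Gamma$. Also

$$zR-F=h(zR)-2(2\tau-\Lambda)_+,\qquad h(y)=y-2(y-\tau)_+ .$$

Because $|h(y)|\le|y|$, the singular values of $\Gamma h(zR)\Gamma$ are at most $C|z|j^{-4/d}$. The operator $\Gamma(2\tau-\Lambda)_+\Gamma$ has rank $O(\tau^{d/2})$ and norm $O(\tau)$. By (A4), $\log|\det[D^{-1}(I-zY)]|\le C|z|^{d/4}\log|z|$. It follows that

$$\log|E(z,t)|\ge\log|\Theta_z(\tau+t)|-C|z|^{d/4}\log|z|.\tag{4.9}$$

The constant is independent of $t$, since $\Gamma\le G^{1/2}$.

The integrand in (4.8) is nonnegative. For $\eta>0$ and large $|z|$, Markov's inequality and (4.9) therefore give

$$\kappa\{t:\log|E(z,t)|<-|z|^{d/4+\eta}\}\le C_\kappa|z|^{-\eta}\log^2|z|.$$

The right side is summable over $z=\pm z_m$. We apply the Borel–Cantelli lemma for $\eta=1,\frac12,\frac13,\dots$, and conclude that (4.2) holds for $\kappa$-almost every $t$.

The set on which (4.2) fails is a Borel set, because $E$ is continuous in $t$. If its capacity were positive, it would contain a compact set of positive capacity. By Frostman's theorem [16], the equilibrium measure of that compact set is admissible. This contradicts the preceding paragraph. Lemma 4.1 completes the proof. □

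This proof uses the semiconductor equations only through Lemma 2.1 and Theorem 3.1. It applies to any other family $t(\Lambda+t)^{-1}M$ with those properties.

### 4.2 Proportional currents

Suppose now that $j_n$ and $j_p$ are constant multiples of a single vector field. This is the case when $d=1$, and also when only one of the two carriers conducts. The lower order terms are then relatively compact, as in Keldysh's theory, and we can verify (4.2) directly.

**Theorem 4.2** *In addition to the assumptions of §2, suppose that $u$ is Lipschitz and that $j_n,j_p$ are linearly dependent in $L^2(\Omega;\mathbb R^d)$. Then the clustering law holds for every $t>0$. In particular, it holds for every one dimensional steady state with bounded doping.*

*Proof.* By Corollary 3.1 we may assume that $b\not\equiv0$. Then $j_n=\theta b$ and $j_p=(\theta-1)b$ for some real $\theta$.

We begin by factoring $M$. Define the bounded operator $Q:L^2\to H$ by

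$$\langle Qg,\phi\rangle=\int g\nabla u\cdot\nabla\bar\phi .$$

It is compact as an operator on $L^2$. For every real $c$, the operator $I-cQ$ is invertible on $L^2$. Indeed, $g=cQg$ implies that $g\in H$ and $\int e^{cu}|\nabla(e^{-cu}g)|^2=0$.

Equations (2.2) can be written as

$$(I-Q)(n\nu)=B[j_n]\mu,\qquad(I+Q)(p\omega)=-B[j_p]\mu .$$

Hence $qM=(I-Q^2)^{-1}(I+(2\theta-1)Q)B[b]$. Consequently

$$(I+Q_1)\,qM=B[b]\tag{4.10}$$

for some bounded operator $Q_1:L^2\to H$.

We claim that

$$\big\|(I-z(\Lambda+t)^{-1}M)^{-1}\big\|\le|z|\qquad\text{for real $z$ with $|z|$ large}.\tag{4.11}$$

If not, then along a sequence $|z|\to\infty$ there are unit vectors $\mu$ for which $\phi=z(\Lambda+t)^{-1}M\mu$ satisfies $\|\mu-\phi\|\le1/|z|$. Put $g=zqM\mu$. Then $\|g\|\le C|z|$, and $(-\Delta+tq)\phi=g$ in the weak sense. Testing this equation with $g$ gives

$$\|g\|_{L^2}^2=\operatorname{Re}\langle\mu,g\rangle+\operatorname{Re}\langle\phi-\mu,g\rangle+t\operatorname{Re}\int q\phi\bar g .$$

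Since $B[b]$ is skew-adjoint, (4.10) shows that $\operatorname{Re}\langle\mu,g\rangle=-\operatorname{Re}\langle\mu,Q_1g\rangle$. Thus $\|g\|_{L^2}^2\le C(\|g\|_{L^2}+1)$, and $g$ stays bounded in $L^2$.

The operator $(-\Delta+tq)^{-1}:L^2\to H$ is compact. Along a subsequence, $\phi$ and $\mu$ therefore converge in $H$ to a unit vector $\mu_\infty$ with $\Delta\mu_\infty\in L^2$. Since $d\le3$, the function $\mu_\infty$ is continuous in $\Omega$. Moreover $qM\mu=g/z\to0$ in $L^2$. Hence $M\mu_\infty=0$, and (4.10) gives $b\cdot\nabla\mu_\infty=0$.

Let $\psi=\min(|\mu_\infty|,1)\in H$. Then $j_n\cdot\nabla\psi=j_p\cdot\nabla\psi=0$. Using $v\psi$ and $w\psi$ as test functions in (2.1), we find

$$\int\psi\,n|\nabla v|^2=\int\psi\,p|\nabla w|^2=0 .$$

So $v$ and $w$ are constant on some ball. The functions $e^{-v}$ and $e^w$ solve $\Delta f+\nabla u\cdot\nabla f=0$ and $\Delta f-\nabla u\cdot\nabla f=0$, respectively. These equations have bounded coefficients. By unique continuation, $v$ and $w$ are constant in $\Omega$. This contradicts $b\not\equiv0$ and proves (4.11).

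It remains to deduce (4.2). From (4.11) and the identity

$$(I-zX)^{-1}=I+z\Gamma M(I-z\Gamma^2M)^{-1}\Gamma$$

we obtain $\|(I-zX)^{-1}\|\le Cz^2$. Put $A=z(I-zY)^{-1}Z$. Then $E=\det(I-A)$ and $\|(I-A)^{-1}\|\le C|z|^3$.

Since $s_j(A)\le C|z|j^{-4/d}$, we can split $A=A_1+A_2$. Here $A_1$ has rank $O(|z|^{d/4})$, while $A_2$ has norm at most $\frac12$ and trace norm $O(|z|^{d/4})$. Write

$$(I-A)^{-1}-I=\big[(I-A)^{-1}-(I-A_2)^{-1}\big]+\big[(I-A_2)^{-1}-I\big].$$

The first bracket has rank $O(|z|^{d/4})$ and norm $O(|z|^3)$. The second has trace norm $O(|z|^{d/4})$. By (A4), $-\log|E|\le C|z|^{d/4}\log|z|$, and Lemma 4.1 applies. □

## 5 Effect of the Clustering on GMRES.

At a steady state, Newton's equations for $u-T(u)=0$ have the coefficient operator $I-T_u$. By Corollary 3.1, the counting hypothesis of [13, Theorem 5.1] always holds with $r=d/3$. When $b\not\equiv0$ and the clustering law holds, no smaller $r$ is possible.

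That theorem also assumes diagonalizability. Moret's inequality [15] avoids this assumption, and it converts Theorem 3.1 into a bound with an explicit constant.

**Theorem 5.1** *Under the assumptions of §2, let $t>0$ and suppose that $I-T_u$ is invertible. Apply GMRES, without restarts and in the inner product of $H$, to a linear system with this operator. Then its residuals satisfy*

$$\|r_k\|\le t^k\left[\frac{e\Phi+o(1)}{k}\right]^{3k/d}\|r_0\|\qquad(k\to\infty),$$

*uniformly in $r_0$.*

*Proof.* Apply (A6) with $A=T_u$. The factors $1+\|(I-T_u)^{-1}\|s_j(T_u)$ tend to 1, and so do their geometric means. The remaining product is given by (3.2). □

For a two dimensional device, and up to factors $C^k$, the exponent $r=d/2$ in [13, Theorem 5.1] gives the rate $k^{-k/2}$. Moret's inequality with the singular values of the inverse Laplacian gives $k^{-k}$. Theorem 5.1 gives $k^{-3k/2}$. This is an upper bound only, since multiple eigenvalues or a special right hand side may make GMRES converge faster.

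## 6 Conclusion

Under the regularity assumed in §2, and unless the two currents coincide, the singular values of the Jacobian of Gummel's map cluster with exponent $d/3$. For a given Debye length, the doping, the bias and the contacts enter the leading term only through $\int|j_n-j_p|^{d/3}$. The same integral bounds the superlinear convergence of GMRES at a nonsingular steady state.

The eigenvalues follow this law and concentrate along the imaginary axis, except possibly for a set of Debye lengths of capacity zero in each family (1.7). For proportional currents and a Lipschitz potential there are no exceptions. Whether exceptions occur for general currents in two or three dimensions remains open. All our results concern the differential equations, and we have not estimated how much of the asymptotic range a given mesh resolves.

## A Results on Compact Operators

We state here the published results used above. The class $\Sigma_\alpha$ carries the quasi-norm $\sup_jj^{\alpha/d}s_j$. We write $\mathfrak n(\epsilon,A)=\#\{j:s_j(A)>\epsilon\}$.

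**(A1)** [3, §11.6]. The classes $\Sigma_\alpha$ are operator ideals, and multiplication $\Sigma_\alpha\times\Sigma_{\alpha'}\to\Sigma_{\alpha+\alpha'}$ is bounded. The upper and lower limits of $\epsilon^{d/3}\mathfrak n(\epsilon,A)$ as $\epsilon\to0$ are continuous functions of $A\in\Sigma_3$. They do not change when an operator with $s_j=o(j^{-3/d})$ is added to $A$.

**(A2)** [2, Chapter 4]. Let $\Omega$ be a bounded Lipschitz domain and $\gamma>\max(d,2)$. Multiplication by $f\in L^\gamma$, as an operator from $H^1(\Omega)$ to $L^2(\Omega)$, satisfies $s_j\le C\|f\|_{L^\gamma}j^{-1/d}$. The estimate on a cube carries over to $\Omega$ by Sobolev extension.

**(A3)** [1]. Let $A$ be a classical scalar or matrix pseudodifferential operator of order $-m<0$ on $\mathbb R^d$, with compactly supported kernel and principal symbol $a$. Ellipticity is not required. Then

$$\lim_{\epsilon\to0}\epsilon^{d/m}\mathfrak n(\epsilon,A)=(2\pi)^{-d}\iint\mathfrak n(1,a(x,\xi))\,d\xi\,dx .$$

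**(A4)** [8, 17]. Let $A$ be compact, with eigenvalues $\alpha_j$ ordered by decreasing modulus. Weyl's inequalities give

$$\prod_{j\le k}|\alpha_j|\le\prod_{j\le k}s_j(A),\qquad\sum_j\log(1+z^2|\alpha_j|^2)\le\sum_j\log(1+z^2s_j(A)^2).$$

For operators of trace class,

$$\det(I+A)=\prod_j(1+\alpha_j),\qquad\log|\det(I+A)|\le\ell(A),\qquad\ell(A+A')\le\ell(A)+\ell(A').$$

**(A5)** The Valiron–Titchmarsh theorem [4, Chapter 4]. Let $a_j\ge0$ with $\sum a_j^2<\infty$, let $0<\rho<2$, and let $c>0$. Then $\#\{j:a_j>\epsilon\}\sim c\,\epsilon^{-\rho}$ as $\epsilon\to0$ if and only if

$$\sum_j\log(1+z^2a_j^2)\sim\frac{\pi c\,z^\rho}{\sin(\pi\rho/2)}\qquad(z\to+\infty).$$

**(A6)** [15]. Let $A$ be compact and $I-A$ invertible. The GMRES residuals for $I-A$ satisfy

$$\|r_k\|\le\|r_0\|\prod_{j\le k}s_j(A)\,s_j\big((I-A)^{-1}\big).$$

For a noncompact operator, $s_j$ denotes the $j$th approximation number. In particular, $s_j((I-A)^{-1})\le1+\|(I-A)^{-1}\|s_j(A)$.

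## References

[1] M. Sh. Birman and M. Z. Solomyak, *Asymptotic behavior of the spectrum of pseudodifferential operators with anisotropically homogeneous symbols*, I and II, Vestnik Leningrad. Univ., no. 13 (1977), pp. 13–21, and no. 13 (1979), pp. 5–10.

[2] ——, *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory*, Amer. Math. Soc. Transl. Ser. 2, vol. 114, 1980.

[3] ——, *Spectral Theory of Self-Adjoint Operators in Hilbert Space*, Reidel, Dordrecht, 1987.

[4] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

[5] W. Bordeaux Montrieux and J. Sjöstrand, *Almost sure Weyl asymptotics for non-self-adjoint elliptic operators on compact manifolds*, Ann. Fac. Sci. Toulouse Math., 19 (2010), pp. 567–587.

[6] T. Christiansen, *Several complex variables and the distribution of resonances in potential scattering*, Comm. Math. Phys., 259 (2005), pp. 711–728.

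[7] E. B. Davies, *Eigenvalues of an elliptic system*, Math. Z., 243 (2003), pp. 719–743.

[8] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, Amer. Math. Soc., Providence, 1969.

[9] K. Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann., 283 (1989), pp. 679–687.

[10] H. K. Gummel, *A self-consistent iterative scheme for one-dimensional steady state transistor calculations*, IEEE Trans. Electron Devices, 11 (1964), pp. 455–465.

[11] M. V. Keldysh, *On the completeness of the eigenfunctions of some classes of non-selfadjoint linear operators*, Russian Math. Surveys, 26, no. 4 (1971), pp. 15–44.

[12] T. Kerkhoven, *A spectral analysis of the decoupling algorithm for semiconductor simulation*, SIAM J. Numer. Anal., 25 (1988), pp. 1299–1312.

[13] T. Kerkhoven and Y. Saad, *On acceleration methods for coupled nonlinear elliptic systems*, Numer. Math., 60 (1992), pp. 525–548.

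[14] A. S. Markus, *Introduction to the Spectral Theory of Polynomial Operator Pencils*, Amer. Math. Soc., Providence, 1988.

[15] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[16] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[17] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., Amer. Math. Soc., Providence, 2005.
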